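# The Limits of Paired Serial Dictatorship under Common Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paired serial dictatorship (Gao, 2025) lets a student move up the queue for courses by moving down the queue for dorms. This paper measures what that trade can achieve in a continuum economy where students need one object per market, agree on the values of objects, and differ only in the weights they give to markets. In some economies a two-signal mechanism raises every student's utility by a factor arbitrarily close to $4/3$ over every equilibrium of paired serial dictatorship, whatever its signal space. This disproves the claimed ex-ante optimality of the mechanism. The constant is exact: with two or more signals, no allocation improves all students by a larger factor. When students divide $B$ tokens among $k$ markets, the worst-case factor is $\frac12\sqrt{k/B}+O(1)$. We determine it exactly for one token and show that it tends to $2$ when $k$ and $B/k$ both grow. No anonymous mechanism with the same number of signals improves this worst case by more than a factor $O(\sqrt{\log k})$.

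**Keywords:** Serial Dictatorship, Price of Anarchy, Allocation without Transfers.
**JEL Codes:** D47, D61.

## 1 Introduction

An institution that allocates several kinds of goods without money would like each participant to do best in the market she cares about most. Running random serial dictatorship separately in each market (independent RSD) makes no attempt at this. Pseudo-markets succeed, but they require cardinal reports and market-clearing prices.

Gao (2025) proposes a middle course. Under *paired serial dictatorship*, each student sends one signal, and a higher signal places her earlier for courses and later for dorms. The strongest welfare claim made for the mechanism concerns students who need one course and one dorm and who agree on values within each market. For such students, Gao's Theorem 2 asserts that it is ex-ante optimal among all mechanisms with the same signal space.

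How much can a mechanism of this kind actually guarantee? This paper answers the question in that same environment. Call the *loss* of an outcome the largest factor by which all students' expected utilities could be raised at once. With two markets, independent RSD has worst-case loss $2$.

**The worst-case loss of paired serial dictatorship is exactly $4/3$**, for every signal space with at least two signals (Theorems 1 and 2). The lower bound holds at every equilibrium, and the improvement comes from another two-signal mechanism, so the optimality claim is false. The bound also covers every other rule that sorts signals into priority tiers and breaks ties uniformly. Within that class, a single question ("courses or dorms?") already gives the best possible guarantee.

We then take up two questions that Gao leaves open. The first is whether all equilibria give the same payoffs. They do not: one equilibrium can dominate another by a factor arbitrarily close to $4/3$ (Proposition 1).

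The second is how the mechanism performs in $k$ markets when each student divides a budget of $B$ tokens among the queues. Theorems 3 and 4 give the following answers, again under common values.

| Markets and tokens | Worst-case loss |
|---|---|
| $k=2$, any $B\ge1$ | exactly $4/3$ |
| any $k$, $B=1$ | exactly $\dfrac{(1+\sqrt{k-1})^2}{1+2\sqrt{k-1}}$ |
| any $k$, any $B\ge 1$ | $\frac12\sqrt{(k-1)/B}$ plus a term between $3/4$ and $3$ |
| $k\to\infty$ and $B/k\to\infty$ | tends to $2$ |

The loss therefore stays bounded exactly when the budget grows at least in proportion to the number of markets. Finally, every anonymous mechanism with $N$ signals has worst-case loss $\Omega(\sqrt{k/\log(kN)})$ (Theorem 5). This recovers a worst-case version of Gao's optimality claim, up to a factor $O(\sqrt{\log k})$.

We begin with an example. Section 2 discusses earlier work and Section 3 sets out the model. Section 4 treats two markets, Section 5 treats many, and Section 6 concludes. Appendix A contains notation and two inequalities, and Appendix B contains the proofs.

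### 1.1 A Motivating Example

A seminar has seats for one third of the students and is worth 900 to each of them. A new dorm has room for half of the students. It is worth 2 to *wanderers* and 598 to *homebodies*, and each group is half of the population. The other course and the other dorm are worth nothing. Independent RSD gives wanderers 301 and homebodies 599.

Now let each student name the market in which she wants priority. Suppose a mass $M\ge1/2$ names courses. A wanderer clearly does best to join them. A homebody who names dorms gets 598, while one who names courses gets
$$\frac{300}{M}+598\cdot\frac{M-1/2}{M}=598+\frac1M .$$
So everyone names courses, and nothing has changed. Priority for the dorm costs a homebody her entire chance at the seminar, which is slightly more than she will pay.

A different mechanism lowers that cost. Naming courses earns two tickets in the seminar lottery. Naming dorms earns one ticket and priority for the dorm. When the groups separate, a ticket is worth 200 and payoffs are as follows.

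| | Paired serial dictatorship | Tickets: name courses | Tickets: name dorms |
|---|---|---|---|
| Wanderer | 301 | **400** | 202 |
| Homebody | 599 | 400 | **798** |

Separation is now an equilibrium, and every student gains almost one third.

## 2 Related Literature

The closest work is Gao (2025), which supplies the mechanism, the common-values environment, and the proposal to handle many markets with a budget. Our examples conflict only with Theorem 2 of that paper. They are consistent with its result that pairing weakly improves on independent RSD under common values.

Our measure of loss is the approximate Pareto efficiency of Immorlica, Lucier, Weyl and Mollner (2017). They show that probabilistic serial can lose a factor logarithmic in the number of agents, and Garg, Tao and Végh (2025) prove a matching upper bound. Those losses come from disagreement about values *within* a market. Common values remove that source, so our bounds isolate the loss *across* markets. Like Garg, Tao and Végh, and like the classical proof of the first welfare theorem, we obtain upper bounds by attaching a charge to each object and adding up the charges.

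Linking decisions through a budget goes back at least to Casella (2005) and Jackson and Sonnenschein (2007). Abdulkadiroğlu, Che and Yasuda (2015) let a student name one school at which ties are broken in her favor, which resembles our one-token mechanism. Hylland and Zeckhauser (1979) obtain efficiency by selling probability shares for artificial currency. Miralles (2012) and Tokarski (2026) study optimal mechanisms without transfers. Tokarski observes that when all goods are sufficiently scarce, letting each agent enter one lottery implements a competitive equilibrium. Our lower bounds for queues instead pair a scarce object with others that do not run out among the students given priority for them.

Similar constants appear elsewhere in the study of the price of anarchy. The factor $4/3$ arises in selfish routing (Roughgarden and Tardos, 2002) and proportional allocation (Johari and Tsitsiklis, 2004). The factor $2$ arises for trading posts (Brânzei, Gkatzelis and Mehta, 2022). Those results concern different games and objectives. Our factor $2$ draws on the standard rounding argument for knapsack programs (Kellerer, Pferschy and Pisinger, 2004). The random demand sets in Theorem 5 are in the spirit of the communication lower bounds of Dobzinski, Nisan and Oren (2014).

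## 3 Model

Students form the interval $[0,1]$ with Lebesgue measure $\mu$, and null sets of students are ignored. There are $k\ge2$ markets. Each contains finitely many objects whose positive capacities sum to one. (Surplus seats can be dropped from the bottom, and a shortage can be filled with a worthless object.) Every object has a nonnegative value on which all students agree, and not all values are zero.

A student receives one object from each market. If her expected value in market $j$ is $x_j$, her utility is
$$u_i=\sum_{j=1}^k\alpha_{ij}x_j ,$$
where the weights $\alpha_{ij}>0$ are measurable in $i$. An *allocation* measurably gives each student a lottery in each market and fills every object to capacity. **All results below concern this environment.**

When $k=2$, the markets are courses and dorms. Gao writes the weights as $\lambda_i/(1+\lambda_i)$ and $1/(1+\lambda_i)$. Rescaling a student's utility changes neither her incentives nor her proportional gains, so we often write it as $x+\gamma_iy$, with $x$ the course value and $y$ the dorm value.

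An (anonymous) *mechanism* has a finite signal space. For each distribution of signals, it assigns lotteries to every signal so that the result is an allocation. An *equilibrium* is a measurable choice of signals in which each student's signal is optimal given the distribution, which she cannot affect. A signal is *used* if a positive mass sends it. Copying a randomly chosen student yields the independent RSD lotteries, so equilibrium utilities are positive.

**Definition 1.** A **priority mechanism** sorts the signals into ordered tiers in each market and runs serial dictatorship tier by tier, ordering the students within a tier uniformly at random. The tiers may be any deterministic function of the economy and the distribution of signals.

The *token mechanism* with budget $B\ge1$ is the following priority mechanism.

1. Each student submits nonnegative integer bids $b_1,\dots,b_k$ that sum to $B$.
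2. In market $j$, students choose in decreasing order of $b_j$, with ties broken uniformly.

For $k=2$, this is paired serial dictatorship with $B+1$ signals.

**Definition 2.** The **loss** of an allocation with utilities $u_i$ is the supremum of all $\rho$ such that some allocation gives every student $i$ at least $\rho u_i$. Let $L(k,B)$ be the supremum of the loss over all economies with $k$ markets and all equilibria of the token mechanism with budget $B$.

As a benchmark, independent RSD has worst-case loss $k$ (Appendix A).

## 4 Welfare in Two Markets

### 4.1 A Barrier for All Priority Mechanisms

The failure in the motivating example survives both more signals and other ways of ranking them.

**Theorem 1 (Lower Bound).** *For every $\rho<4/3$ there is an economy with two courses and two dorms in which:*

1. *every equilibrium of every priority mechanism gives each student her independent RSD lottery in each market;*
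2. *a mechanism with two signals has a unique equilibrium, and it gives every student more than $\rho$ times her independent RSD utility.*

*Paired serial dictatorship has an equilibrium in this economy for every signal space, and the distribution of relative preferences can be chosen to have a density.*

The seminar is too valuable for anyone to be promised a seat, since everyone else would copy her signal. It is also too valuable for anyone to give up her chance at it. Only one tier can be rationed, so all students end up in the same course tier. They then have nothing to offer in exchange for dorm priority.

Theorem 1 contradicts Gao's Theorem 2 for every signal space with at least two elements. The proof given there differentiates welfare with respect to the thresholds between signals, while holding fixed the expected course and dorm attached to each signal. Those expectations move with the thresholds. The omitted terms are the marginal student's effect on the two groups between which she moves.

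### 4.2 A Matching Guarantee

No economy is worse than the one just described.

**Theorem 2 (Upper Bound).** *Every equilibrium of paired serial dictatorship with at least two signals has loss at most $4/3$. Hence $L(2,B)=4/3$ for every $B\ge1$.*

Equilibrium already sorts students by relative preference, so the remaining gains come from students who share a signal. Any of them could step to an adjacent signal and get ahead of the whole group in one market. Their refusal to do so limits how much the group can gain by trading.

Two natural ways of strengthening the guarantee fail. First, the full factor can separate two equilibria of the same game.

**Proposition 1 (Pareto-Ranked Equilibria).** *For every $\rho<4/3$ there is an economy in which paired serial dictatorship, with any number of signals greater than one, has two strict equilibria such that every student's utility in one exceeds $\rho$ times her utility in the other.*

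Second, there is no constant guarantee for the sum of utilities, which is the objective in Gao's proof.

**Proposition 2 (No Utilitarian Guarantee).** *Normalize each student's two weights to sum to one. For every $\rho$ there is an economy in which an equilibrium of a two-signal mechanism has more than $\rho$ times the total utility of every equilibrium of every priority mechanism.*

## 5 Welfare in Many Markets

Define
$$F(c)=\frac{(1+\sqrt c)^2}{1+2\sqrt c},\qquad\text{so that}\quad F(1)=\frac43\quad\text{and}\quad F(c)>\frac34+\frac{\sqrt c}{2}.$$

### 5.1 Naming One Market

With one token, each student names the market she wants to enter early.

**Theorem 3 (One Token).** *For every $k\ge2$, $L(k,1)=F(k-1)$.*

In the worst case, one market contains a rare prize that attracts every token. The other $k-1$ markets are then allocated with no information about preferences.

### 5.2 Expanding the Budget

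A larger budget lets a student who gives up the prize move ahead in several markets at once. This makes the prize less able to attract every token, but only up to a point.

**Theorem 4 (Any Budget).** *Let $k\ge2$, $B\ge1$ and $c=(k-1)/B$. Then*
$$\max\Big\{F(c),\;2-\frac1{k-1}\Big\}\;\le\;L(k,B)\;\le\;\min\Big\{3+\frac{\sqrt c}2,\;2+\frac kB\Big\}.$$
*The lower bound holds even among economies with a unique equilibrium.*

For example, a university with three terms of courses and one housing draw has $k=4$. One token guarantees loss at most $F(3)\approx1.672$, and no budget guarantees less than $5/3\approx1.667$. With many markets the budget matters much more: it brings the worst case from about $\sqrt k/2$ down to about $2$.

### 5.3 Other Mechanisms

The barrier of $4/3$ is specific to priority mechanisms. The square-root growth is mostly a consequence of having few signals.

**Theorem 5 (Few Signals).** *There is an absolute constant $c_0>0$ with the following property. For all $k\ge2$ and $N\ge1$, there is an economy with $k$ markets in which every equilibrium of every anonymous mechanism with $N$ signals has loss at least*
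$$c_0\sqrt{\frac{k-1}{\ln(2kN)}}.$$

The token mechanism has $N\le k^B$ signals, so $\ln(2kN)\le3B\ln k$. Loss is also always at least one. By Theorem 4, no anonymous mechanism on the same signal space can therefore improve on $L(k,B)$ by more than a factor $O(\sqrt{\log k})$.

## 6 Conclusion

Under common values, pairing two queues reduces the worst-case loss from $2$ to $4/3$, and no priority mechanism reduces it further. A designer who wants a better guarantee must leave that class, for instance by letting signals affect the odds within a lottery.

Three questions remain. First, our bounds on $L(k,B)$ can differ by an additive constant, at most $9/4$, when $k\ge3$ and $B\ge2$. Second, we do not know whether another priority mechanism keeps the loss bounded away from $2$ for all $k$. Third, it is open whether the factor $\sqrt{\log k}$ in Section 5.3 can be removed.

## Appendix A: Notation and Two Inequalities

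**Ranks.** Lay out the seats of market $j$ along $[0,1]$ in increasing order of value. Let $V_j(t)$ be the value at *rank* $t$, taken left-continuous, with $V_j(0)$ the lowest value. Under serial dictatorship, a student with a mass $t$ behind her receives $V_j(t)$.

Any allocation can be described by random ranks $\tau_{ij}$, drawn uniformly from the seats of the object received. Feasibility gives, for every bounded measurable $f$,
$$\int\mathbb E f(\tau_{ij})\,d\mu(i)=\int_0^1f(t)\,dt. \tag{1}$$
In particular, suppose ranks carry bounded prices whose integrals over the $k$ markets total at most $R$. Then in any allocation, a positive mass of students has an expected bill of at most $R$. To show that the loss is at most $R$, it suffices to show that these students get at most $Ru_i$.

For independent RSD, price each seat at its value divided by the market average (or at zero if that average is zero). Prices total at most $k$, and a student with bill at most $k$ gets at most $ku_i$. So the loss is at most $k$. This is approached when $k$ equal groups each care almost exclusively about a different market, and each market has one valuable object of capacity $1/k$.

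**Pools.** Given the bids, *pool $b$* of market $j$ is the interval of ranks held by students who bid $b$ there. Let $g_j(b)$ be the average of $V_j$ on this interval, or its value there if the interval is a point. The function $g_j$ is nondecreasing. In the interior of pool $b$,
$$g_j(b-1)\le V_j(t)\le g_j(b+1), \tag{2}$$
where each inequality applies if the bid it mentions exists. In equilibrium,
$$u_i=\max\Big\{\sum_j\alpha_{ij}g_j(b_j):\sum_jb_j\le B\Big\}. \tag{3}$$

For $R>1$, let $\varphi(R)=(\sqrt R-\sqrt{R-1})^2$. Note that $\varphi(R)\le\min\{1,\frac1{4(R-1)}\}$.

**Lemma 1 (Dispersion in a Pool).** *If a random variable $V\in[0,h]$ has mean $l$, then $\mathbb E(V-Rl)_+\le\varphi(R)(h-l)$.*

*Proof.* Assume $h>Rl$, since otherwise the left side is zero. By convexity, $(V-Rl)_+\le(V/h)(h-Rl)$. With $z=1-l/h>0$, the expectation of this bound is
$$\frac{l(h-Rl)}h=(h-l)\Big(2R-1-Rz-\frac{R-1}z\Big)\le(h-l)\Big(2R-1-2\sqrt{R(R-1)}\Big).$$
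The last factor equals $\varphi(R)$. ∎

The next lemma bounds the value of bids that exceed the budget. For $b\in\{0,\dots,B\}^k$, let
$$|b|=\sum_jb_j,\qquad \kappa(b)=\frac1B\sum_{j:\,b_j>0}(2b_j-1).$$

**Lemma 2 (Packing).** *Let $d(b)=\sum_jd_j(b_j)$, where $d_j\ge0$ and $d_j(0)=0$. Suppose $d(b)\le\Delta$ whenever $|b|\le B$. Then every random vector $b\in\{0,\dots,B\}^k$ with $\mathbb E\kappa(b)=z$ satisfies*
$$\mathbb E\,d(b)\le\Delta\max\{z,\,1+z/2\}.$$

*Proof.* **Step One: Fixed Vectors.** We show that $d(b)\le\Delta\max\{1,\kappa(b)\}$, by induction on the number $n$ of positive coordinates. We may assume that $e=|b|-B$ is positive.

Suppose $\kappa(b)\le2$. Since $\kappa(b)=(2B+2e-n)/B$, we have $n\ge2e$. Put $m=n-e$. Then $e\le m\le B$, because $n\le|b|$. Setting any $e$ positive coordinates to zero brings the total within $B$. Averaging over all such choices gives $d(b)\le\Delta n/m$. Finally, $n/m\le\kappa(b)$, because
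$$m(2B+2e-n)-nB=(m-e)(B-m)\ge0 .$$

Suppose $\kappa(b)>2$. List the positive coordinates in decreasing order. Let $b'$ keep the longest initial segment with total at most $B$. Say it has $\ell\ge1$ coordinates, and let $a$ be the next coordinate. Then $|b'|\ge B-a+1$ and $|b'|\ge\ell a$, so
$$B\kappa(b')=2|b'|-\ell\ge B+(\ell-1)(a-1)\ge B .$$
Applying the inductive hypothesis to $b-b'$ gives
$$d(b)\le\Delta\max\{2,\,1+\kappa(b-b')\}\le\Delta\kappa(b).$$

**Step Two: Random Vectors.** Maximize $\mathbb E\,d(b)$ over the $k$ marginal distributions, subject to $\mathbb E\kappa(b)=z$. This linear program has $k+1$ equality constraints, so some optimum has at most $k+1$ positive variables. That optimum is a mixture of two vectors $b\le b'$ that differ in at most one coordinate.

If $\kappa(b)\ge1$, Step One bounds the optimum by $\Delta z$. Otherwise $d(b)\le\Delta\le\Delta(1+\kappa(b)/2)$. A single coordinate is worth at most $\Delta$, so $d(b')\le2\Delta$. With Step One, this gives
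$$d(b')\le\Delta\min\{2,\max\{1,\kappa(b')\}\}\le\Delta(1+\kappa(b')/2).$$
Averaging bounds the optimum by $\Delta(1+z/2)$. ∎

## Appendix B: Omitted Proofs

### PROOF OF THEOREM 1

For $K\ge2$, a *$K$-economy* has a seminar of value $K+1$ and capacity $1/(K+1)$, and a good dorm of value $1$ and capacity $1-1/K$. The other course and dorm have value zero, and $0<\gamma_i<K$ for all $i$.

**Lemma 3.** *In a $K$-economy, every equilibrium of every priority mechanism gives each student her independent RSD lotteries.*

*Proof.* Copying a random student yields $1+\gamma_i(1-1/K)$, which exceeds $\gamma_i$. So no used signal gives the seminar with probability zero.

By feasibility, some used signal gives the seminar with probability at most $1/(K+1)$. Its senders get at most $1+\gamma_i<K+1$. So no signal gives the seminar with probability one.

At most one tier of positive mass receives the seminar with probability strictly between zero and one. Hence all used signals lie in one course tier and give the same course lottery. Since every $\gamma_i$ is positive, they must also give the same dorm lottery. Feasibility determines both lotteries. ∎

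Take $K=2$ and $0<\varepsilon\le1/8$. Let half of the students have $\gamma_i$ uniform on $[\varepsilon,2\varepsilon]$, and half have $\gamma_i$ uniform on $[2-2\varepsilon,2-\varepsilon]$. Lemma 3 gives part 1, with utilities $1+\gamma_i/2$. Under paired serial dictatorship it is an equilibrium for everyone to send the highest signal, since a deviation yields only $\gamma_i$.

For part 2, use signals $C$ and $D$, and let $m$ be the mass sending $D$. Signal $D$ wins the seminar with probability $\frac1{3(2-m)}$, and signal $C$ with twice that probability. This fills the seminar exactly. Senders of $D$ choose dorms first, with ties broken uniformly.

Switching from $C$ to $D$ costs $1/(2-m)\ge1/2$ in course value and gains at most $\gamma_i$. So the first half of the students always send $C$, and $m\le1/2$. The switch then costs at most $2/3$ and raises the probability of the good dorm by at least $1/2$. For the second half this gain is worth at least $7/8$, so they send $D$.

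The equilibrium is therefore unique. It gives $4/3$ to the first half and $2/3+\gamma_i$ to the second. The ratios to $1+\gamma_i/2$ tend uniformly to $4/3$ as $\varepsilon\to0$. ∎

### PROOF OF THEOREM 2

Fix an equilibrium and write utilities as $x+\gamma_iy$. Signal $s\in\{0,\dots,B\}$ yields $x_s=g_1(s)$ and $y_s=g_2(B-s)$. Consider any other allocation, with ranks $\tau_{ij}$ and utilities $u_i'$. We show that $u_i'\le\frac43u_i$ for a positive mass of students.

**Step One: A Bound for One Pool.** Let $H$ be a nonempty set of students, and define the convex function
$$r(y)=\sup_{i\in H}\big(\gamma_iy-\tfrac43u_i\big).$$
We claim that for every used signal $s\ge1$,
$$x_s+\big(\text{average of }r(V_2)\text{ on the dorm pool of }s\big)\le0. \tag{4}$$

Put $h=y_{s-1}$. By (2), $0\le V_2\le h$ on this pool. Every student can send $s-1$ or $s$, so
$$u_i\ge\gamma_ih\qquad\text{and}\qquad u_i\ge x_s+\gamma_iy_s .$$
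Thus $r$ is finite on $[0,h]$ and $r(0)\le-\frac43x_s$. This proves (4) if $h=0$.

Otherwise let $\theta=y_s/h\in[0,1]$. We have
$$4\theta u_i\ge3\theta\gamma_ih+(4\theta-1)x_s. \tag{5}$$
For $\theta\le1/4$, this follows from $u_i\ge\gamma_ih$. For $\theta>1/4$,
$$4\theta u_i\ge\gamma_ih+(4\theta-1)(x_s+\theta\gamma_ih)=\big(3\theta+(1-2\theta)^2\big)\gamma_ih+(4\theta-1)x_s .$$
Inequality (5) gives $\theta r(h)\le(1-4\theta)x_s/3$. By convexity, the average in (4) is at most
$$\theta r(h)+(1-\theta)r(0)\le\frac{1-4\theta}3x_s-\frac43(1-\theta)x_s=-x_s .$$

**Step Two: One Used Signal.** Suppose only signal $s$ is used. Since $B\ge1$, we may assume $s\ge1$ by exchanging the markets if necessary. Let $H$ contain all students. Then
$$u_i'-\tfrac43u_i\le\mathbb E\big[V_1(\tau_{i1})+r(V_2(\tau_{i2}))\big].$$
By (1) and (4), the right side has nonpositive integral. It is therefore nonpositive for a positive mass of students.

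**Step Three: Several Used Signals.** If all used signals have the same $y_s$, equilibrium forces them to have the same $x_s$. The monotone functions $V_1$ and $V_2$ are then constant almost everywhere, and the loss is one.

Otherwise, choose consecutive used signals $s<s'$ with $y_s>y_{s'}$. Let $H$ contain the senders of used signals at least $s'$, and let $H^c$ contain the senders of the other used signals. If $i\in H^c$ sends $a$ and $i'\in H$ sends $a'$, then
$$\gamma_i(y_a-y_{a'})\ge x_{a'}-x_a\ge\gamma_{i'}(y_a-y_{a'}),$$
so $\gamma_i\ge\gamma_{i'}$. After changing the unit of dorm values, we may assume that $\gamma_i\le1$ on $H$ and $\gamma_i\ge1$ on $H^c$.

Define $r$ from $H$ as above, and let $\tilde r(x)=\sup_{i\in H^c}(x-\frac43u_i)/\gamma_i$. Step One, with the markets exchanged, gives the analogue of (4) for $\tilde r$ and every used signal below $B$. Set
$$\Phi_i=\begin{cases}\mathbb E\big[V_1(\tau_{i1})+r(V_2(\tau_{i2}))\big]&i\in H,\\[2pt] \mathbb E\big[\tilde r(V_1(\tau_{i1}))+V_2(\tau_{i2})\big]&i\in H^c.\end{cases}$$
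In both cases, $\Phi_i\le0$ implies $u_i'\le\frac43u_i$.

The functions $r$ and $\tilde r$ are suprema of lines with slopes in $[0,1]$. So $x-\tilde r(x)$ and $y-r(y)$ are nondecreasing. By (1), $\int\Phi_i\,d\mu$ equals a constant independent of the allocation plus
$$\int_H\mathbb E\big[V_1(\tau_{i1})-\tilde r(V_1(\tau_{i1}))\big]d\mu+\int_{H^c}\mathbb E\big[V_2(\tau_{i2})-r(V_2(\tau_{i2}))\big]d\mu .$$
This is largest when $H$ holds the highest course ranks and $H^c$ holds the highest dorm ranks, as they do in equilibrium. At the equilibrium ranks, (4) and its analogue show that each used signal contributes at most zero to $\int\Phi_i\,d\mu$. Hence $\int\Phi_i\,d\mu\le0$ for every allocation.

This proves $L(2,B)\le4/3$, and Theorem 1 gives equality. ∎

### PROOF OF PROPOSITION 1

Let $0<\varepsilon<1/10$. Three courses have values $0,\frac23,\frac43$ and capacities $\varepsilon,\frac12-\varepsilon,\frac12$. Two dorms have values $0$ and $1$, each with capacity $\frac12$. Half of the students have $\gamma_i=\varepsilon$, and half have $\gamma_i=2-2\varepsilon$.

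If everyone sends $B$, utilities are $1-\frac23\varepsilon+\gamma_i/2$. Every other signal yields $\gamma_i$, which is strictly less.

Now let the first half send $B$ and the second half send $B-1$. Signal $B$ yields $\frac43$. Signal $B-1$ yields $\frac23(1-2\varepsilon)+\gamma_i$, and any lower signal yields $\gamma_i$. This is also a strict equilibrium.

As $\varepsilon\to0$, the utilities of the two halves tend to $(1,2)$ in the first equilibrium and to $(\frac43,\frac83)$ in the second. ∎

### PROOF OF PROPOSITION 2

Take a $K$-economy in which a mass $1/K$ has $\gamma_i=\delta<1$ and the rest have $\gamma_i=3K/4$. By Lemma 3, priority mechanisms give the first group at most $1+\delta$.

Let signal $C$ give expected course value $(K+1)/2$ and the worthless dorm. Let signal $D$ give expected course value $1/2$ and the good dorm. These lotteries are feasible when a mass $1/K$ sends $C$. At any other distribution, run independent RSD. Since $\delta<K/2<3K/4$, it is an equilibrium for the first group to send $C$ and the second to send $D$.

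Now multiply all course values by $1/\delta$ and set $\lambda_i=\delta/\gamma_i$. With weights $\lambda_i/(1+\lambda_i)$ and $1/(1+\lambda_i)$, student $i$'s utility is $(x+\gamma_iy)/(\gamma_i+\delta)$, where $x$ and $y$ are in the original units. Incentives are unchanged. As $\delta\to0$, the first group dominates both totals, and their ratio tends to $(K+1)/2$. Take $K$ large. ∎

### PROOF OF THEOREMS 3 AND 4

**Step One: The Lower-Bound Economy.** Let $n=k-1$. Fix $q\in(0,1)$ and $\varepsilon\in(0,1/2)$, and put
$$\beta=\min\{B,\lceil qn\rceil\},\qquad a=\frac1{\beta(1-q)},\qquad\eta=\frac1{na+3}.$$
Market 1 has a prize of value $1/\eta$ and capacity $\eta$. Every other market has a good object of value $1$ and capacity $q$. All remaining seats are worthless.

Let $T_i$ be the set of $j\in\{2,\dots,k\}$ for which the fractional part of $i+j/n$ is less than $q$. Each such $j$ belongs to $T_i$ for a mass $q$ of students, and $|T_i|\in\{\lfloor qn\rfloor,\lceil qn\rceil\}$. Student $i$ has weight $1$ on market 1, weight $(1-2\varepsilon)a$ on each market in $T_i$, and weight $\varepsilon/n$ on each other market.

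**Step Two: Its Unique Equilibrium.** Let $M$ be the mass bidding all $B$ tokens in market 1. If $M\le\eta$, that bid secures $1/\eta$. Average utility is at most $1+na+\varepsilon<1/\eta$, so this cannot be an equilibrium.

If $M>\eta$, that bid yields $1/M$ in market 1, and every lower bid yields zero there. In each other market, pool 0 has mass at least $M$, so $1-g_j(0)\le(1-q)/M$. Any other signal places positive bids in at most $\beta$ markets of $T_i$. Compared with bidding everything in market 1, it loses $1/M$ and gains at most
$$\big((1-2\varepsilon)a\beta+\varepsilon\big)\frac{1-q}M\le\frac{1-\varepsilon}M .$$
Hence the unique equilibrium has $M=1$. As $\varepsilon\to0$, its utilities tend uniformly to $1+aq|T_i|$.

**Step Three: The Improvement.** Let
$$\rho=\frac{1+aqn}{1+aq^2n}\in[1,1/q].$$
Give student $i$ the good object in every market of $T_i$. In market 1, give her expected value
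$$x_i=\rho(1+aq|T_i|)-a|T_i|=1-a(1-\rho q)\big(|T_i|-qn\big).$$
The $x_i$ average to one. Since $0\le a(1-\rho q)\le1/\beta\le1$, they lie in $[0,2]\subset[0,1/\eta]$. So this is an allocation. As $\varepsilon\to0$, every student's utility ratio tends uniformly to $\rho$.

The number $\rho$ increases with $a$, and $an\ge c/(1-q)$. Choosing $q=1/(1+\sqrt c)$ gives
$$\rho\ge\frac{1-q+cq}{1-q+cq^2}=F(c).$$
For $n\ge2$, choosing $q=1/n$ gives $\beta=1$ and $\rho=2-1/n$. For $n=1$ the bound $2-1/n$ is trivial. This proves the lower bounds in both theorems.

**Step Four: The Extreme Pools.** Now fix any economy, any equilibrium, and $R>1$. Define
$$\underline u_i=\sum_j\alpha_{ij}g_j(0),\qquad d_{ij}(b)=\alpha_{ij}\big(g_j(b)-g_j(0)\big),\qquad\Delta_i=u_i-\underline u_i .$$
By (3), $\sum_jd_{ij}(b_j)\le\Delta_i$ whenever $|b|\le B$. On pools $0$ and $B$ of market $j$, respectively, define
$$\pi_j(t)=\frac{(V_j(t)-Rg_j(0))_+}{g_j(1)-g_j(0)},\qquad\sigma_j(t)=\frac{V_j(t)-g_j(0)}{g_j(B)-g_j(0)} .$$
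If a denominator vanishes, so does its numerator almost everywhere on the pool, and we set the ratio to zero.

By (2) and Lemma 1, $\pi_j$ lies in $[0,1]$ and has average at most $\varphi(R)$. Also $\sigma_j\ge0$, with average at most one. For every student $i$,
$$\alpha_{ij}V_j(t)\le R\,\alpha_{ij}g_j(0)+\begin{cases}\pi_j(t)\,d_{ij}(1)&t\text{ in pool }0,\\ d_{ij}(b+1)&t\text{ in pool }b,\ 0<b<B,\\ \sigma_j(t)\,\Delta_i&t\text{ in pool }B.\end{cases} \tag{6}$$

**Step Five: One Token.** Let $B=1$ and $R=F(n)$. Then $R-1=n/(1+2\sqrt n)$ and $\varphi(R)=1/(1+2\sqrt n)$.

Price pool 0 by $\pi_j$ and pool 1 by $\sigma_j$. Summed over markets, these pools have masses $n$ and $1$. So prices total at most $n\varphi(R)+1=R$. By (6) and $d_{ij}(1)\le\Delta_i$, a student whose expected bill is at most $R$ gets at most $R\underline u_i+R\Delta_i=Ru_i$. This completes Theorem 3.

**Step Six: Any Budget.** Let $R\ge2$. Price pool 0 at $\pi_j(t)/B$ and pool $B$ at $2\sigma_j(t)$. Price each intermediate pool $b$ at $(2b+1)/B$.

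Consider a student $i$ whose expected bill in some allocation is $P\le R$. Build a random bid vector from her ranks as follows.

- A rank $t$ in pool 0 becomes bid 1 with probability $\pi_j(t)$, and bid 0 otherwise.
- A rank in an intermediate pool $b$ becomes bid $b+1$.
- A rank in pool $B$ becomes bid 0.

Let $z$ be the expectation of $\kappa$ for this vector. Let $\bar\sigma$ be the expected sum of $\sigma_j$ over her ranks in pools $B$. Then $P=z+2\bar\sigma$. By (6) and Lemma 2, her utility is at most
$$R\underline u_i+\Delta_i\big(\max\{z,1+z/2\}+\bar\sigma\big)\le R\underline u_i+\Delta_i\max\{P,1+P/2\}\le Ru_i .$$

It remains to choose $R$ so that prices total at most $R$. The total equals the average bill at the equilibrium ranks. A student with $\ell$ positive bids, where $1\le\ell\le\min\{k,B\}$, has an expected bill of at most
$$\frac{2B+\ell+(k-\ell)\varphi(R)}B\le\min\Big\{2+\frac kB,\;3+c\,\varphi(R)\Big\}.$$
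So $R=2+k/B$ works. So does $R=3+\sqrt c/2$, for which $c\,\varphi(R)\le\frac{c}{4(R-1)}\le\sqrt c/2$. This completes Theorem 4. ∎

### PROOF OF THEOREM 5

We use two Chernoff bounds (Dubhashi and Panconesi, 2009, Theorem 1.1). If $Z$ is a sum of independent $[0,1]$-valued variables, then $\Pr(Z<\mathbb EZ/2)\le e^{-\mathbb EZ/8}$, and $\Pr(Z>t)\le2^{-t}$ for $t>2e\,\mathbb EZ$.

**Step One: The Economy.** Put
$$n=k-1,\qquad\Lambda=24\ln(2kN),\qquad\rho=\frac1{640}\sqrt{n/\Lambda},\qquad q=\sqrt{\Lambda/n}.$$
We show that the loss is at least $\rho$. We may assume $\rho>1$, so that $n>640^2\Lambda$ and $q<1$.

Market 1 has a prize of value $2k^3$ and capacity $1/(2k^3)$. Every other market has a good object of value 1 and capacity $q$. All remaining seats are worthless. The sets $T_i\subseteq\{2,\dots,k\}$ are distributed across students as if each market were included independently with probability $q$. Student $i$ has weight 1 on market 1 and on each market in $T_i$, and weight $1/n$ elsewhere.

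**Step Two: Typical Students.** Fix a mechanism and an equilibrium. Let signal $s$ give expected value $x_s$ in market 1 and probability $z_{sj}$ of the good object in market $j\ge2$. Write
$$z_s(T)=\sum_{j\in T}z_{sj},\qquad M_s=q\sum_{j\ge2}z_{sj},\qquad G_s=x_s+M_s .$$
Student $i$'s utility from $s$ lies between $x_s+z_s(T_i)$ and $x_s+z_s(T_i)+1$. Call her *typical* if $|T_i|\ge qn/2$ and, for every signal $s$,
$$\tfrac12(M_s-\Lambda)\le z_s(T_i)\le6M_s+\Lambda .$$
Each of these $2N+1$ inequalities fails on a mass of at most $e^{-\Lambda/8}=(2kN)^{-3}$. Here we use $qn\ge\Lambda$, and the fact that the left inequality is automatic when $M_s\le\Lambda$. So atypical students have mass at most $1/(2k^3)$.

**Step Three: Equilibrium Utilities.** By feasibility, the population average of $G_s$ is $1+q^2n\le2\Lambda$. At least half of the students therefore send a signal with $G_s\le4\Lambda$, and some of them are typical. Such a student has utility at most $6G_s+\Lambda+1\le26\Lambda$.

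She could get at least $(G_s-\Lambda)/2$ from any signal $s$. Hence $G_s\le53\Lambda$ for every $s$. It follows that every typical student has utility at most $320\Lambda$, and every student has utility at most $53\Lambda+n\le2n$.

**Step Four: The Improvement.** Give each student $i$ the good object in every market of $T_i$, which fills those objects exactly. Give the prize to every atypical student, and assign the remaining seats arbitrarily. Typical students get at least $qn/2=320\Lambda\rho$. Atypical students get at least $2k^3\ge2n\rho$. So the loss is at least $\rho$, and the theorem holds with $c_0=1/(640\sqrt{24})$. ∎
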